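# Smoothed Analysis of Multiserver SRPT: Arbitrary Release Times, Slightly Noisy Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Shortest Remaining Processing Time (SRPT) on $k\ge2$ servers is asymptotically optimal in the heavy-traffic M/G/$k$ under mild moment conditions. In the worst case, however, no online policy is within a bounded factor of optimal. We show that a little noise in the job sizes removes the worst-case barrier.

Let release times be arbitrary, and give each job two candidate sizes with ratio in $[1+\sigma,2]$. Suppose each candidate has probability at least $\delta$, conditional on all release times and candidates and on the sizes of all earlier jobs and all nominally smaller jobs. We prove that the expected total response time of multiserver SRPT is $O(k^2\sigma^{-2}\delta^{-8})$ times that of the offline optimum, whatever the number of jobs and the range of sizes. For identical servers, $\delta=1/3$ and small $\sigma$, no online policy improves this guarantee by more than a factor $O(\log(k/\sigma))$. If the condition holds given the sizes of all other jobs, as it does for independent perturbations, the realized competitive ratio also has an exponential tail. The proof builds a change of time whose logarithmic derivative charges SRPT's extra jobs to the optimum's backlog.

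## 1 Introduction

Multiserver SRPT, written SRPT-$k$, always serves the $k$ jobs of least remaining size. Its two standard analyses reach opposite conclusions.

Grosof, Scully and Harchol-Balter [5] proved that in the M/G/$k$, under a condition slightly stronger than finite variance, SRPT-$k$ is optimal for mean response time in heavy traffic. Leonardi and Raz [9] proved that on adversarial inputs every online policy loses a factor $\Omega(\log\min(n/k,P))$, where $n$ is the number of jobs and $P$ is the ratio of the largest size to the smallest.

The M/G/$k$ assumes Poisson arrivals, stationarity and independent sizes. It is not clear which of these assumptions protects SRPT-$k$.

> *How much randomness does multiserver SRPT need in order to escape the worst-case lower bound?*

We show that none of the three is needed for a constant factor. It is enough that each job's size be slightly unpredictable.

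We call an input $(\sigma,\delta)$-*smooth* if it meets the condition in the abstract. We call it *strongly* smooth if the condition holds given the sizes of all other jobs (Definition 3.1). For example, take any instance and multiply each size by an independent uniform factor in $[1,1+\sigma]$. The result is strongly $(\sigma/3,1/2)$-smooth.

Write $T^\pi$ for the total response time under policy $\pi$. As in [5], our benchmark is SRPT-1, a single server with the combined speed of all $k$. It does at least as well as the offline optimum OPT-$k$.

**Theorem 1.** *There is an absolute constant $C$ such that, for $k$ servers of any speeds and every $(\sigma,\delta)$-smooth input,*
$$\mathbf E[T^{\text{SRPT-}k}]\le\frac{Ck^2}{\sigma^2\delta^8}\,\mathbf E[T^{\text{SRPT-}1}].$$

The input may be transient or overloaded, and its sizes may span any number of orders of magnitude. Under strong smoothness, the guarantee also holds for the realized instance.

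**Theorem 2.** *There is an absolute constant $C'$ such that, for $k$ servers of any speeds, every strongly $(\sigma,\delta)$-smooth input and every $y\ge0$,*
$$\mathbf P\Big\{\frac{T^{\text{SRPT-}k}}{T^{\text{SRPT-}1}}>\frac{C'k^2}{\sigma^2\delta^8}(1+y)\Big\}\le e^{-y}.$$

The dependence of Theorem 1 on both $k$ and $\sigma$ is the best possible for any online policy, up to a logarithm.

**Theorem 3.** *There are absolute constants $c,\sigma_0>0$ such that the following holds for $k\ge2$ identical servers and $0<\sigma\le\sigma_0$. Below, $\pi$ is any online policy, which may be randomized and may know the law of the input.*

1. *Some $(\sigma,1/3)$-smooth input forces, for every $\pi$,*
$$\mathbf E[T^\pi]\ge \frac{c\,k^2}{\sigma^2\log(k/\sigma)}\,\mathbf E[T^{\text{OPT-}k}].$$
2. *Some input in which each size is multiplied by $1$ or $1+\sigma$ according to an independent fair coin forces, for every $\pi$,*
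$$\mathbf E[T^\pi]\ge \frac{c\,k^{3/2}}{\sigma\sqrt{\log(k/\sigma)}}\,\mathbf E[T^{\text{OPT-}k}].$$

On identical servers, the bound of Theorem 1 also holds for a policy that dispatches jobs on arrival and never migrates them (Section 7).

The worst-case construction leaves a policy holding extra jobs at many size scales, and then starves those jobs with a stream that exactly fills the servers. Noise makes such a stream leak idle time. The input can absorb the leak only by building a backlog, which the optimum must hold too.

The difficulty is that one backlog might shelter extra jobs at arbitrarily many scales. To rule this out, we construct an increasing change of time $\varphi$ in which each scale contributes one term to $\log\varphi'$. In expectation, that term gains when the scale can hold extra jobs and loses in proportion to the scale's backlog. The inequality $\int\log\varphi'\le\int(\varphi'-1)\le0$ then bounds all the gains at once.

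## 2 Prior Work

### 2.1 Stochastic Analysis

The analysis in [5] combines a worst-case comparison to SRPT-1 with M/G/1 busy period formulas. We reuse its worst-case half in Lemma 4.2.

Later work bounds the additive gap in mean queue length by $O(k\log\frac1{1-\rho})$ at load $\rho$, for the Gittins policy, which includes SRPT [14]. Hong and Scully [7] extend this bound to renewal arrivals, with an extra additive term. Grosof and Hurtado-Lange [4] give a policy that strictly improves on SRPT-$k$ in the M/G/$k$. These results assume stationary arrivals and i.i.d. sizes. In that setting they are sharper than ours.

### 2.2 Worst-Case Analysis

SRPT-$k$ attains the Leonardi–Raz lower bound up to a constant factor [9], and so does the immediate-dispatch policy IMD of Avrahami and Azar [1]. Counting jobs by size range comes from [9], as does the batch of long and short jobs in Section 6.

The established route to a constant ratio is to give the policy faster servers than the optimum has [12]. Fox and Moseley [3] show that speed $1+\epsilon$ suffices for SRPT-$k$. Our policy gets no extra speed.

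### 2.3 Smoothed Analysis

Smoothed analysis is due to Spielman and Teng [16]. The closest work of this kind is by Becchetti et al. [2]. They bound the expected competitive ratio of multilevel feedback on one server, with unknown and independently perturbed sizes. We know of no published smoothed bound for multiserver SRPT.

Our noise conditions adapt two existing notions. Smoothness resembles the sources of Santha and Vazirani [13], and strong smoothness is the finite energy property from percolation [11].

## 3 Model

There are $k$ servers with speeds $s_1\ge\dots\ge s_k>0$ that sum to $1$. A job uses at most one server at a time. Preemption and migration are free.

An input is a finite list of jobs with release times $r_1\le\dots\le r_n$ and sizes $X_1,\dots,X_n$. An online policy learns of a job, and learns its size, at its release. If $N^\pi(t)$ is the number of jobs present at time $t$, then $T^\pi=\int N^\pi(t)\,dt$.

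SRPT-$k$ orders jobs by remaining size, breaking ties by index, and gives the $l$th job to the $l$th server. A job runs at least as fast as any job behind it, so two jobs never change order. A single server of speed $1$ can imitate any $k$-server schedule, and SRPT is optimal on one server [15]. Hence $T^{\text{SRPT-}1}\le T^{\text{OPT-}k}$.

**Definition 3.1.** Let $0<\sigma\le1$ and $0<\delta\le1/2$. A *template* is a list $(r_j,a_j,b_j)_{j\le n}$, possibly random, with $a_j>0$ and
$$(1+\sigma)a_j\le b_j\le2a_j.$$
An input with these release times is $(\sigma,\delta)$-*smooth* if $X_j\in\{a_j,b_j\}$ and, for every $j$,
$$\delta\le\mathbf P\{X_j=a_j\mid\text{template},\ (X_i: i<j\text{ or }a_i<a_j)\}\le1-\delta .$$
It is *strongly* $(\sigma,\delta)$-smooth if this holds given the template and all $X_i$ with $i\ne j$.

We call job $j$ *low* if $X_j=a_j$ and *high* otherwise. Strong smoothness implies smoothness, by averaging. Because the template may be random, the definition covers continuous sizes.

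- **Independent perturbations.** Let $X_j=p_j(1+\sigma U_j)$, with the $p_j$ arbitrary and the $U_j$ i.i.d. uniform on $[0,1]$. Revealing $U_j \bmod 1/2$ leaves two equally likely candidates. The input is strongly $(\sigma/3,1/2)$-smooth.
- **Correlated sizes.** Suppose that, given the release times, the variables $Y_j=\log_2X_j$ have a joint density whose logarithm is $K$-Lipschitz in each coordinate. Autoregressive log-sizes with Laplace innovations are an example. Revealing $Y_j\bmod1$ and $\lfloor Y_j/2\rfloor$ shows that the input is strongly $(1,1/(1+e^K))$-smooth.

We prove the upper bounds conditional on the template. From here through Section 5, the template is fixed.

## 4 Background and Challenges

### 4.1 Comparing to a Pooled Queue

For $y>0$, let $A_y(I)$ be the total size of jobs of size at most $y$ released during the interval $I$. Let $W_y(t)$ be the workload of a work-conserving speed-$1$ server fed by only those jobs. For all $s\le t$,
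$$W_y(t)\ge A_y[s,t]-(t-s).$$

**Definition 4.1.** A policy is $\kappa$-*tracking*, where $\kappa\ge1$, if the following hold for every input, every time $t$ and every $y\in2^{\mathbb Z}$.

- **(T1)** If job $j$ with $X_j\le y$ is present at $t$, then $W_y$ spends at most $\kappa y$ time at zero during $[r_j,t]$.
- **(T2)** At most $\kappa+2W_y(t)/y$ jobs with size in $(y/2,y]$ are present at $t$.

The next lemma is a pathwise form of the relevant-work and virtual-work arguments in [5].

**Lemma 4.2.** *SRPT-$k$ is $3k$-tracking.*

*Proof.* Call a job *relevant* if its remaining size is at most $y$. Let $R(t)$ be the total remaining size of relevant jobs. We first show that
$$R(t)\le W_y(t)+ky.\tag{4.1}$$
This is clear if fewer than $k$ jobs are relevant at $t$. Otherwise, let $s$ be the start of the current period with at least $k$ relevant jobs. Apart from jobs released at $s$, every job that is relevant at $s$ was in service just before $s$, so there are at most $k$ of them. After $s$, all servers work on relevant jobs, and relevant jobs appear only by release. Hence $R(t)\le ky+A_y[s,t]-(t-s)$, which gives (4.1).

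For (T1), take any $t'\in[r_j,t]$ with $W_y(t')=0$. A server can idle, or serve a job behind $j$, only while $j$ runs on a server that is at least as fast. This accounts for at most $(k-1)y$ capacity. All other capacity goes to $j$ and the jobs ahead of it, so
$$t'-r_j\le R(r_j)+A_y(r_j,t']+(k-1)y.$$
The time that $W_y$ spends at zero in $[r_j,t']$ is $t'-r_j-W_y(r_j)-A_y(r_j,t']$. By (4.1), this is at most $2ky$. Taking the supremum over $t'$ proves (T1).

For (T2), consider jobs of size above $y/2$ whose remaining size is at most $y/2$. Their number grows only when such a job crosses $y/2$ in service, and at that moment they are all in service. So there are at most $k$ of them. By (4.1), the other jobs with size in $(y/2,y]$ number at most $2R(t)/y\le2k+2W_y(t)/y$. ∎

### 4.2 Why Busy Periods No Longer Suffice

By (T1), a job of size about $y$ leaves once the pooled queue has accumulated $\kappa y$ idle time. In the M/G/$k$, the mean time needed to accumulate further idle time is linear in the amount. This is what makes the factor $\kappa$ manageable in [5].

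With arbitrary release times, the first $y$ units of idle time may come at once, and the next $y$ only after a very long wait. The optimum finishes the job before the wait, while SRPT-$k$ does not. Noise does not prevent this at any one scale. We must instead limit the number of scales at which it happens, on average over time.

## 5 Analysis of SRPT-$k$

### 5.1 Size Classes and Idle Clocks

Fix a $\kappa$-tracking policy $\pi$. Let $\Lambda=500/\delta$ and $x_i=\Lambda^{i-1}\min_ja_j$. Job $j$ is in *class* $i$ if $x_i\le a_j<x_{i+1}$. Such a job satisfies
$$x_i\le X_j<2\Lambda x_i,\qquad \sigma x_i\le b_j-a_j<\Lambda x_i.$$

Consider a speed-$1$ server that gives preemptive priority to lower classes and serves each class in release order. Let $V_i(t)$ be its class-$i$ backlog. Define the *idle clock* $C_i(t)$ as $t$ minus the time spent up to $t$ on classes at most $i$. In particular, $C_0(t)=t$.

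On the clock $C_{i-1}$, class $i$ is an ordinary single-server queue. Label its jobs $l=1,2,\dots$ in release order. On this clock they arrive and finish at
$$v_l=C_{i-1}(r_l),\qquad e_l=\max(e_{l-1},v_l)+X_l,$$
where $e_0=-\infty$. Let $c_i(u)$ be $u$ minus this queue's busy time up to $u$. Then $C_i=c_i\circ C_{i-1}$. If $l$ is the last class-$i$ job released by time $t$, then
$$V_i(t)=(e_l-C_{i-1}(t))^+,\qquad C_i(t)-C_i(r_l)=(C_{i-1}(t)-e_l)^+.\tag{5.1}$$

Let $L_i=4\kappa\Lambda x_i$. Class $i$ is *active* at $t$ if some class-$i$ job $j$ has $r_j\le t$ and $C_i(t)-C_i(r_j)\le L_i$.

**Lemma 5.1.** *At every time $t$,*
$$N^\pi(t)\le4N^{\text{SRPT-}1}(t)+2\kappa(\log_2\Lambda+3)\cdot\#\{\text{classes active at }t\},\tag{5.2}$$
$$\sum_iV_i(t)/x_i\le4\Lambda N^{\text{SRPT-}1}(t).\tag{5.3}$$

*Proof.* $W_y(t)$ is at most the remaining size, under SRPT-1, of the jobs of size at most $y$. Each job present under SRPT-1 therefore contributes at most $4$ to $\sum_{y\in2^{\mathbb Z}}2W_y(t)/y$. Likewise, $V_i(t)$ is at most the remaining size of classes at most $i$ under SRPT-1. Each job present therefore contributes at most $2\Lambda\sum_{m\ge0}\Lambda^{-m}\le4\Lambda$ to the sum in (5.3). This proves (5.3).

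The sizes in one class meet at most $\log_2\Lambda+3$ ranges $(y/2,y]$. By (T2), it remains to show that if a class-$i$ job $j$ is present under $\pi$, then class $i$ or class $i+1$ is active.

Take $y\in2^{\mathbb Z}\cap[2\Lambda x_i,4\Lambda x_i)$. Every job of size at most $y$ is in a class at most $i+1$. So (T1) gives $C_{i+1}(t)-C_{i+1}(r_j)\le L_i$.

If the priority server does no class-$(i+1)$ work in $[r_j,t]$, then $C_i$ has the same increment there, and class $i$ is active. Otherwise, it serves a class-$(i+1)$ job $j'$ at some time $s\in[r_j,t]$. Then $C_{i+1}(r_{j'})=C_{i+1}(s)$, so class $i+1$ is active. ∎

### 5.2 One Class

An idle clock is flat during busy periods, so its log-derivative there is $-\infty$. We now approximate it by a strictly increasing function whose expected log-derivative is controlled at every point. Throughout, derivatives are right derivatives.

Consider one speed-$1$ queue with fixed arrival times $v_1\le\dots\le v_n$, and let $v_{n+1}=\infty$. Its sizes are $X_l\in\{a_l,b_l\}$, where $a_l\ge x$ and $\sigma x\le b_l-a_l\le L$ for some $L\ge x$. Assume that each value has probability at least $\delta$ given $X_1,\dots,X_{l-1}$.

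Define $e_l$ and $c$ as above. For $u\in[v_l,v_{l+1})$, the workload is $U(u)=(e_l-u)^+$, and we call $u$ *recent* if $u-e_l\le L$. For $u<v_1$, we have $U(u)=0$, and $u$ is not recent. Set
$$h=\frac{\delta\sigma x}2,\qquad\gamma=\frac\delta4,\qquad w=\frac{\gamma h}{144}.$$

**Lemma 5.2.** *There is a continuous, piecewise $C^1$ function $\psi$, determined by the sizes, with the following properties.*

- **(a)** *$\psi'$ is bounded away from $0$ and $\infty$, equals $1$ outside a bounded set, and satisfies $\int(\psi'-1)\le0$.*
- **(b)** *$|\psi-c|\le h/4$.*
- **(c)** *For every fixed $u$,*
$$\mathbf E\log\psi'(u)\ge\frac{\delta h}{16L}\,\mathbf P\{u\text{ is recent}\}-\frac2{\delta w}\,\mathbf E(U(u)-w)^+.$$

The function $\psi$ will gain slightly on $c$ during busy periods. It gives the gain back in the idle gap that follows a low job. Slowing $\psi$ in that gap is affordable, because the gap would have held a backlog had the job been high.

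*Proof.* **Step 1: vents and weights.** Call job $l$ a *vent* if it is low and $v_{l+1}-e_l\ge h$.

The *depth* $m_l$ is the least $m\le l$ such that making jobs $l-m+1,\dots,l$ low turns at least one of them into a vent. If there is no such $m$, set $m_l=l+1$. Both the depth and the property of being a vent depend only on $X_1,\dots,X_l$.

Cut the list of jobs after each vent, and call the pieces *segments*. Let
$$Z_l=\sum_{l'\ge l\text{ in the segment of }l}\gamma^{m_{l'}},\qquad q_l=\frac{\gamma^{m_l}}{(1+Z_l)^2}.$$
The sum of $q_l$ over a segment is at most a lower Riemann sum for $\int_0^\infty(1+z)^{-2}dz$. It is therefore at most $1$.

**Step 2: construction.** Let $\psi(u)=u$ for $u\le v_1$. For $u\in[v_l,v_{l+1})$, let
$$\psi'(u)=\begin{cases}\dfrac{hq_l}4\cdot\dfrac{w}{(w+U(u))^2}&\text{if }u<e_l,\\[2mm]1-G_l/h&\text{if $l$ is a vent and }0\le u-e_l<h,\\[1mm]1+h/(8L)&\text{if $l$ is a vent and }h\le u-e_l<h+2L,\\[1mm]1&\text{otherwise.}\end{cases}$$
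Here $G_l$ is the integral of $\psi'-c'$ over the first and third cases within the segment that ends at $l$. The first case contributes at most $\sum hq_l/4\le h/4$, and the third contributes at most $h/4$. Hence $\psi'\ge1/2$ in the second case.

The difference $\psi-c$ is zero at the start of each segment and stays in $[-h/4,h/4]$. This proves (b). Also $\int(\psi'-1)\le h/4-\sum_lX_l<0$, which gives (a).

**Step 3: $\mathbf E[Z_l\mid X_1,\dots,X_l]\le1$.** All probabilities in this step are conditional on $X_1,\dots,X_l$. The terms of $Z_l$ with $m_{l'}>l'-l$ sum to at most $\gamma/(1-\gamma)\le1/7$.

For $m\le l'-l$, let $B_{l',m}$ be the event that

- none of $l,\dots,l'-m$ is a vent, and
- making the block $l'-m+1,\dots,l'$ low creates a vent in that block.

This event holds whenever $l'$ is in the segment of $l$ and $m_{l'}=m$. It depends only on the sizes before the block. Given those sizes, the whole block is low with probability at least $\delta^m$. In that case the first vent at or after $l$ lies in the block.

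Each index lies in at most $m$ blocks of length $m$. Hence $\sum_{l'}\delta^m\mathbf P\{B_{l',m}\}\le m$. The remaining terms of $Z_l$ thus have mean at most $\sum_mm(\gamma/\delta)^m=4/9$.

Claim (c) is trivial for $u<v_1$. For the rest of the proof, fix $u\in[v_l,v_{l+1})$. Write $U=U(u)$ and $\Delta=\mathbf E(U-w)^+$.

**Step 4: $\mathbf E[m_l-1]\le2\Delta/h$.** Let $d=m_l-1$, and let $d^+$ be the number of high jobs among $l-d+1,\dots,l$.

A job $j\le l$ lies in this range exactly when making $j,\dots,l$ low creates no vent among them. That event depends only on $X_1,\dots,X_{j-1}$. Summing over $j$ gives $\mathbf Ed^+\ge\delta\,\mathbf Ed$.

Suppose $d\ge1$, and make these $d$ jobs low. This removes at least $\sigma xd^+$ work, and each of the $d$ jobs is then followed by an idle gap shorter than $h$. The new finishing time $e_l'$ therefore satisfies
$$e_l'\le e_l-\sigma xd^++(d-1)h,\qquad e_l'>v_{l+1}-h>u-h.$$
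It follows that
$$\sigma xd^+\le U+dh\le(U-w)^++d(h+w).$$
The outer inequality also holds when $d=0$. Taking expectations gives $2h\,\mathbf Ed\le\Delta+(h+w)\mathbf Ed$. Since $w\le h/2$, the claim follows.

**Step 5: the busy case.** We have $h/(4w)=36/\gamma$. So on $\{U>0\}$,
$$\log\psi'(u)=\log36-(m_l-1)\log\tfrac1\gamma-2\log(1+Z_l)-2\log(1+U/w).$$
By Step 3 and Jensen's inequality, $2\log(1+Z_l)$ has mean at most $\log4$ given $X_1,\dots,X_l$. Moreover,
$$2\log\frac{1+U/w}{3}\le\frac{(U-w)^+}{w}.$$
Step 4 now gives
$$\mathbf E[\log\psi'(u);\,U>0]\ge-\frac{2\Delta\log(1/\gamma)}h-\frac\Delta w\ge-\frac{2\Delta}w.\tag{5.4}$$

**Step 6: the idle case.** Let $e^{\rm lo}$ and $e^{\rm hi}$ be the values of $e_l$ with job $l$ low and high. Both are determined by the earlier sizes.

Let $B=\{e^{\rm hi}-u\ge2w\}$. If $B$ holds and job $l$ is high, then $U\ge2w$. Hence $\mathbf P\{B\}\le\Delta/(\delta w)$.

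Outside $B$, we have $u-e^{\rm lo}>\sigma x-2w\ge h$. The second case in the definition of $\psi'$ can therefore occur only on $B$, and there $\log\psi'(u)\ge-\log2$.

Now suppose that $B$ fails and $u-e^{\rm hi}\le L$. This has probability at least $\mathbf P\{u\text{ is recent}\}-\mathbf P\{B\}$. With conditional probability at least $\delta$, job $l$ is low. It is then a vent, and $h\le u-e_l\le2L$. So $\log\psi'(u)=\log(1+h/(8L))\ge h/(16L)$.

In every other idle case, $\log\psi'(u)\ge0$. Since $\log2+\delta h/(16L)\le1$, we obtain
$$\mathbf E[\log\psi'(u);\,U=0]\ge\frac{\delta h}{16L}\mathbf P\{u\text{ is recent}\}-\frac\Delta{\delta w}.$$
Adding (5.4) and using $\delta\le1/2$ proves (c). ∎

### 5.3 Response Time Bound

We now compose the functions from Lemma 5.2 across classes. The composition is kept slightly behind the true idle clock, so that it is never charged for a job that has not yet been released.

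**Theorem 5.3.** *For every $\kappa$-tracking policy $\pi$ and every $(\sigma,\delta)$-smooth input,*
$$\mathbf E[T^\pi]=O(\kappa^2\sigma^{-2}\delta^{-8})\,\mathbf E[T^{\text{SRPT-}1}],$$
*where the implied constant is absolute.*

*Proof.* Condition on the sizes in classes below $i$. This fixes the arrival times $v_l$ of class $i$. Every job in a lower class has a smaller $a_j$ than every class-$i$ job. So Definition 3.1 and averaging give the hypothesis of Lemma 5.2, with $x=x_i$ and $L=L_i$.

Write $\psi_i,h_i,w_i,U_i$ for the resulting objects, taking $\psi_i$ to be the identity if class $i$ is empty. Define
$$\varphi_0(t)=t-w_1,\qquad\varphi_i=\psi_i\circ\varphi_{i-1}-h_i/2.$$
Then $\varphi_{i-1}$ depends only on the classes below $i$. We claim that
$$C_i-w_{i+1}\le\varphi_i<C_i.\tag{5.5}$$
This holds for $i=0$. Since $c_i$ is nondecreasing and $1$-Lipschitz, Lemma 5.2(b) and induction give
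$$C_i-w_i-3h_i/4\le\varphi_i\le C_i-h_i/4.$$
Finally, $w_i+3h_i/4=(1+432/\delta)w_i\le w_{i+1}$. This proves (5.5).

Let $\varphi$ be $\varphi_i$ for the last nonempty class. By a change of variables and Lemma 5.2(a),
$$\int(\varphi_i'-\varphi_{i-1}')=\int(\psi_i'-1)\le0.$$
The chain rule therefore gives, for every outcome,
$$\sum_i\int\log\psi_i'(\varphi_{i-1}(t))\,dt=\int\log\varphi'\le\int(\varphi'-1)\le0.\tag{5.6}$$
There are finitely many outcomes, and each integrand is bounded with bounded support. So we may exchange expectations and integrals.

Fix $t$ and $i$, and let $u=\varphi_{i-1}(t)$. By (5.5), $C_{i-1}(t)-w_i\le u<C_{i-1}(t)$. Every class-$i$ job with $v_l\le u$ was therefore released before $t$, and (5.1) gives
$$(U_i(u)-w_i)^+\le V_i(t).\tag{5.7}$$

Suppose class $i$ is active at $t$, and let $l$ be its last job released by $t$. If $v_l\le u$, then $u\in[v_l,v_{l+1})$, and (5.1) shows that $u$ is recent. If $v_l>u$, then $V_i(t)\ge x_i-w_i\ge x_i/2$. Thus
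$$\mathbf P\{i\text{ is active at }t\}\le\mathbf P\{u\text{ is recent}\}+2\,\mathbf EV_i(t)/x_i.\tag{5.8}$$

Given the lower classes, $u$ is fixed, so Lemma 5.2(c) applies. Its coefficients are
$$\frac{\delta h_i}{16L_i}=\frac{\delta^2\sigma}{128\kappa\Lambda},\qquad\frac2{\delta w_i}=\frac{2304}{\delta^3\sigma x_i}.$$
Sum over $i$, integrate over $t$, and use (5.6)–(5.8). This yields
$$\sum_i\int\mathbf P\{i\text{ is active at }t\}\,dt=O\Big(\frac{\kappa\Lambda}{\delta^5\sigma^2}\Big)\sum_i\int\frac{\mathbf EV_i(t)}{x_i}\,dt.$$
By (5.3), the right side is $O(\kappa\Lambda^2\delta^{-5}\sigma^{-2})\,\mathbf E[T^{\text{SRPT-}1}]$. Substituting into (5.2), with $\Lambda=500/\delta$ and $\log\Lambda=O(1/\delta)$, completes the proof. ∎

Theorem 1 follows from Theorem 5.3 and Lemma 4.2.

### 5.4 From the Mean to the Realized Ratio

Theorem 1 allows dependent sizes, so it still applies after we reweight the input toward its bad outcomes. This gives the tail bound. We first need a monotonicity fact, proved by comparing sorted size vectors as in [4].

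**Lemma 5.4.** *Increasing the size of one job changes $N^{\text{SRPT-}k}(t)$ by $0$ or $+1$ at each time $t$.*

*Proof.* Represent a state by its $n$ remaining sizes in increasing order, with zeros for absent jobs. Suppose two states satisfy $\xi\le\eta$ coordinatewise. A release preserves this relation if the new job is no smaller in $\eta$.

Between releases, argue by induction on the coordinate $i$. The state $\xi$ has no more positive coordinates before $i$ than $\eta$ does. So whenever $\xi_i>0$, it decreases at least as fast as $\eta_i$. The relation is thus preserved at all times.

It follows that $N^{\text{SRPT-}k}(t)$ is nondecreasing in each size. A job of infinite size affects no other job, so the counts for size $0$ and size $\infty$ differ by at most one. ∎

*Proof of Theorem 2.* Let $\Gamma\ge k$ be the factor in Theorem 1 for parameters $(\sigma,\delta/3)$. Let
$$Y=T^{\text{SRPT-}k}-\Gamma\,T^{\text{SRPT-}1},\qquad A=\sum_ja_j.$$
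Since $s_1\ge1/k$, SRPT-$k$ is nonempty for at most $2kA$ time. SRPT-1 is nonempty for at most $2A$ time. By Lemma 5.4, making one job high raises the two totals by amounts in $[0,2kA]$ and $[0,2A]$. So it changes $Y$ by at most $2\Gamma A$.

For $0\le\theta\le1/(2\Gamma A)$, reweight the law of the sizes by $e^{\theta Y}$. The odds that any one job is high, given all the others, change by a factor of at most $e$. The new law is therefore strongly $(\sigma,\delta/3)$-smooth.

Theorem 1 for the new law says that $\mathbf E[Ye^{\theta Y}]\le0$. Integrating in $\theta$, as in Herbst's argument [8], gives $\mathbf Ee^{Y/(2\Gamma A)}\le1$. Since $A\le T^{\text{SRPT-}1}$, Markov's inequality yields
$$\mathbf P\{T^{\text{SRPT-}k}>\Gamma(1+2y)\,T^{\text{SRPT-}1}\}\le e^{-y}.\qquad∎$$

## 6 Near-Optimality of SRPT-$k$ among Online Policies

We prove the first part of Theorem 3 here and the second in Appendix A. Rescale time so that each server has speed $1$. Every job has $b_j=(1+\sigma)a_j$.

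The input nests many copies of a Leonardi–Raz batch. Each level of nesting costs an online policy $\Omega(k)$ jobs, while increasing the spare capacity by only a factor $1+O(\epsilon)$, where $\epsilon$ is defined below.

### 6.1 The Input

Let $S_m$ be a walk on $\mathbb Z$ that starts at $0$. It takes a fair step from $0$, and elsewhere it steps toward $0$ with probability $2/3$. Comparing with its stationary law gives, uniformly in $m$,
$$\mathbf P\{|S_m|\ge y\}=O(2^{-y}).\tag{6.1}$$
A *steered sequence* is a list of jobs with identical candidates, in which job $m$ is high exactly when step $m$ goes up. By symmetry, each job is high with probability $1/2$. Different steered sequences use independent walks.

Set
$$p=(\sigma/k)^3,\qquad\epsilon=C_0\,\sigma\log(k/\sigma)/k,$$
where $C_0$ is a large absolute constant. Choose $\sigma_0$ so that $\sigma,\epsilon\le1/100$. For a large parameter $\ell$, let
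$$M=\lfloor\ell/(600\epsilon)\rfloor,\qquad\mu_i=e^{-\ell}(1+300\epsilon)^i.$$
Then $\mu_i\le e^{-\ell/2}$ for $i\le M$. Finally, let $H$ be an integer that is large in terms of all these parameters.

A *level-$0$ block* is an interval of length $D_0=(1+\sigma/2)(1+\mu_0)/k$. It has one job, with low size $1$, released at its start. All level-$0$ jobs in the input form a single steered sequence.

For $1\le i\le M$, let $z=z_i=100\mu_{i-1}HD_{i-1}$. A *level-$i$ block* has length $D_i=HD_{i-1}+(2+\epsilon)z$ and contains the following.

- At its start, it releases $n_L=\lfloor k/2\rfloor$ *long* jobs of high size $2z$. These form a steered sequence.
- Also at its start, it releases $n_S=\lceil2k/p\rceil$ *short* jobs of high size $k\tau/n_S$. These form another steered sequence. We choose $\tau$ so that the long and short jobs have expected total size $2kz(1-\epsilon)$.
- It contains a *stream* of $H$ consecutive level-$(i-1)$ blocks. With probability $p$, independently of everything else, the stream starts *early*, at time $\tau$ within the block. Otherwise it starts at time $2z$.

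The input consists of $H$ consecutive level-$M$ blocks. It is $(\sigma,1/3)$-smooth, because the jobs of one steered sequence have equal candidates.

We record four facts.

1. Since $k/3\le n_L\le k/2$, we have $0.98z\le\tau\le2z$. In particular, short jobs have size at most $pz$.
2. A level-$i$ block has expected work at least $k(1-\mu_i)D_i$. Indeed, by induction its expected unused capacity is at most $k\mu_{i-1}HD_{i-1}+3\epsilon kz\le k\mu_iD_i$.
3. Call it an *overflow* if a block's long and short jobs have total size above $2kz$. This requires one of the two walks to end beyond $k\epsilon/\sigma$. By (6.1), it has probability at most $p$ when $C_0$ is large.
4. The fraction of time outside level-$0$ blocks is at most $f=300Me^{-\ell/2}$.

Fix $\ell\ge k/\sigma$ large enough that $(n_L+n_S)f\le1/2$.

### 6.2 An Offline Schedule

**Lemma 6.1.** $\mathbf E[T^{\text{OPT-}k}]=O(\sigma\ell)\cdot HD_M$.

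*Proof.* Serve level-$0$ jobs first-come, first-served, and only during level-$0$ blocks. Consider the clock that runs only in those blocks. On it, a speed-$k$ server would hold, after the $m$th release, work at most
$$2+\max_{0\le d\le m}\Big(\frac\sigma2(S_m-S_{m-d})-d\mu_0\Big).$$
By (6.1) and a union bound over $d$, the maximum exceeds $\sigma y$ with probability $O(2^{-y}/\mu_0)$. Its mean is therefore $O(\sigma\ell)$.

The $k$ servers hold at most $2k$ more work than this, because they all work whenever $k$ jobs are present. At most $k$ jobs are partly served. So the expected number of level-$0$ jobs present is $O(k+\sigma\ell)=O(\sigma\ell)$ at all times.

Say that a higher-level block *fails* if its stream starts early or it overflows. If it does not fail, McNaughton's wrap-around rule [10] completes its long and short jobs by time $2z$. If it fails, complete its short jobs by time $\tau$ and set its long jobs aside. Jobs that are not set aside contribute at most $(n_L+n_S)f\le1/2$ to the time-average number present.

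In the last $\epsilon z$ time units of each level-$i$ block, run in parallel the long jobs of the oldest unfinished level-$i$ failure. Failures at one level are independent and have probability at most $2p$. Each needs at most $3/\epsilon$ of these windows.

The unfinished failures are thus dominated by a discrete-time queue with Bernoulli arrivals, deterministic service and load at most $6p/\epsilon\le1/2$. Its mean length is $O(p/\epsilon)$. Summing over levels and using $\epsilon\ge\sigma/k$, the expected number of jobs set aside is $O(Mkp/\epsilon)=O(\sigma\ell)$.

After the last block, finish the remaining jobs one at a time. Each has size at most $D_M$, and their number has second moment bounded independently of $H$. This adds $o(HD_M)$ to the expected total as $H\to\infty$. ∎

### 6.3 The Cost of Any Online Policy

**Lemma 6.2.** *Every online policy $\pi$ has $\mathbf E[T^\pi]\ge(kM/64)\cdot HD_M$.*

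*Proof.* Let $Q_y(t)$ be the remaining work, under $\pi$, of jobs of size at most $y$. For large $H$, the thresholds
$$pz_1,\ 2z_1,\ pz_2,\ 2z_2,\ \dots$$
at least double at each step, and every job in a level-$i$ block's stream has size at most $pz_i$. Summing over these thresholds gives
$$N^\pi(t)\ge\frac12\sum_yQ_y(t)/y.\tag{6.2}$$

Fix a level-$i$ block. Let $Y$ be the service that its long jobs receive by time $\tau$. Since $\pi$ is online, $Y$ is independent of whether the stream starts early.

By Fact 2, the expected work released in the first $t$ time units of the stream is at least
$$kt-kD_{i-1}-k\mu_{i-1}HD_{i-1}\ge kt-kz/50.$$

Suppose the stream starts early. The short jobs have then received at most $k\tau-Y$ service when it starts. So throughout the stream, the conditional mean of $Q_{pz}$ is at least
$$\alpha=\mathbf EY-\sigma k\tau-kz/50.$$
Suppose instead that it starts at $2z$. The long jobs have then received at most $Y+n_L(2z-\tau)$ service. So throughout the stream, the conditional mean of $Q_{2z}$ is at least
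$$\beta=n_L\tau-\mathbf EY-2\sigma n_Lz-kz/50.$$

The term $\mathbf EY$ cancels in the sum, and Fact 1 gives $\alpha+\beta\ge kz/4$. Throughout the stream, the mean of $Q_{pz}/(pz)+Q_{2z}/(2z)$ is therefore at least
$$\frac{p\,\alpha^+}{pz}+\frac{(1-p)\beta^+}{2z}\ge\frac k{16}.$$
For each $i$, the streams of the level-$i$ blocks cover at least half of the horizon, by Fact 4. Integrating (6.2) proves the lemma. ∎

Together, the two lemmas give a ratio of $\Omega(kM/(\sigma\ell))=\Omega(k/(\epsilon\sigma))$. This is the first part of Theorem 3.

## 7 Other Scheduling Policies: Immediate Dispatch

Theorem 5.3 uses only (T1) and (T2), and neither requires a central queue.

On identical servers, IMD [1] sends a job with size in $(y/2,y]$, where $y\in2^{\mathbb Z}$, to the server that has so far received the least total size from that range. Each server runs SRPT. The argument below uses the balance property from [1], which also underlies the guardrails of [6].

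**Theorem 7.1.** *On $k$ identical servers and every $(\sigma,\delta)$-smooth input,*
$$\mathbf E[T^{\rm IMD}]=O(k^2\sigma^{-2}\delta^{-8})\,\mathbf E[T^{\text{SRPT-}1}].$$

*Proof.* We show that IMD is $11k$-tracking. The totals that two servers have received from the range $(y/2,y]$ never differ by more than $y$. Summing over ranges, a server receives at most $A_y(I)/k+4y$ work from jobs of size at most $y$ during any interval $I$.

Suppose a server holds a job of remaining size at most $y$ at time $t$. Let $s$ be the start of the current period in which it has held such a job. Let $R(t)$ be the total remaining size of such jobs at this server. At most one job crosses $y$ at time $s$, so
$$0\le R(t)\le5y+\frac{A_y[s,t]-(t-s)}k\le5y+\frac{W_y(t)}k.$$

If $W_y(t)=0$, then $W_y$ spends at most $(t-s)-A_y[s,t]\le5ky$ time at zero in $[s,t]$. This gives (T1).

As in Lemma 4.2, each server holds at most $1+2R(t)/y$ jobs with size in $(y/2,y]$. Summing over the servers gives (T2). ∎

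## 8 Conclusion

On smooth inputs with arbitrary release times, the competitive ratio of SRPT-$k$ does not depend on the number of jobs or the range of sizes. For identical servers, $\delta=1/3$ and small $\sigma$, the best online ratio of expectations is $k^2/\sigma^2$ up to a logarithmic factor. Both SRPT-$k$ and IMD attain it.

Three questions remain open.

- For independent noise, there is a gap between the lower bound of about $k^{3/2}/\sigma$ and the upper bound of order $k^2/\sigma^2$.
- We have not optimized the dependence on $\delta$.
- Smoothness conditions on all release times. We prove nothing for closed-loop inputs, in which later releases are timed using the realized sizes of earlier jobs.

## A The Lower Bound for Independent Noise

We prove the second part of Theorem 3. Let every job be high according to an independent fair coin, and make two changes to Section 6.

**The slack.** Take $\epsilon=C_0\sigma\sqrt{\log(k/\sigma)/k}$. The long and short jobs of a block satisfy $\sum(b_j-a_j)^2\le3k\sigma^2z^2$. By Hoeffding's inequality, an overflow has probability at most $\exp(-k\epsilon^2/\sigma^2)\le p$.

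**The level-$0$ block.** Take $\ell$ to be an integer, and let $J=8\ell\ge4k$. The block has length $D_0=H^J$.

For each *tier* $m=1,\dots,J$, divide the block into slots of length $H^m$. At the start of each slot, release one job with mean size $\theta_mH^m/2$, where
$$\theta_m=\mathbf P\{\mathrm{Bin}(m-1,1/2)<k\}.$$
The expected work per unit time is
$$\sum_{m\le J}\frac{\theta_m}2=\mathbf E\min\big(k,\mathrm{Bin}(J,1/2)\big)\ge k(1-e^{-J/8})=k(1-\mu_0).$$
So Fact 2 still holds, and Lemma 6.2 is unchanged.

For the offline schedule, serve the $k$ present jobs of lowest tier. Call an outcome *good* if, in every run of at least $\sqrt H$ consecutive slots of one tier within a level-$0$ block, the fraction of high jobs is within $H^{-1/8}$ of $1/2$.

The number of jobs and the horizon are polynomial in $H$. By Hoeffding's inequality, outcomes that are not good have probability at most $\mathrm{poly}(H)\,e^{-2H^{1/4}}$. They contribute $o(1)$ to $\mathbf E[T^{\text{OPT-}k}]$.

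On good outcomes, we prove two statements by induction on $m$, with errors that are uniform as $H\to\infty$.

1. A tier-$m$ job of size $X$ finishes $X/\theta_m+o(H^m)$ after its release, and hence within its slot.
2. Over any run of at least $\sqrt H$ tier-$m$ slots, the time distribution of the number of present jobs in tiers at most $m$ is within $o(1)$ of $\mathrm{Bin}(m,1/2)$.

A tier-$m$ job runs exactly when fewer than $k$ jobs of lower tiers are present. Statement 2 for tier $m-1$, which is trivial when $m=1$, shows that this happens for a fraction $\theta_m+o(1)$ of any interval of length $\Omega(H^m)$. Since $X/\theta_m\in[H^m/3,\,2H^m/3]$, statement 1 follows.

Within each tier-$m$ slot, the lower tiers have distribution $\mathrm{Bin}(m-1,1/2)+o(1)$ both before and after the job finishes. Over a run of slots in a good outcome, the tier-$m$ job is present for a fraction $1/2+o(1)$ of the time. This gives statement 2.

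So on good outcomes, at most $J$ level-$0$ jobs are ever present. The rest of the schedule in Lemma 6.1 is unchanged, and therefore
$$\mathbf E[T^{\text{OPT-}k}]=O(\ell)\cdot HD_M.$$
With Lemma 6.2, the ratio is $\Omega(kM/\ell)=\Omega(k/\epsilon)$, as claimed. ∎
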